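# Optimal Multi-Model Fitting Under the Truncated L₂-Norm in Almost Linear Time on Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the simultaneous fitting of $k$ geometric models to $n$ measurements that contain noise and outliers. The classical exact algorithms enumerate assignments of measurements to models, and their exponent grows with both $k$ and the model dimension. We show that measurement noise removes this dependence.

Take arbitrary measurements in the unit ball and add independent Gaussian noise of size $\sigma\le1$ to every coordinate. For fixed $k$, fixed dimension and any $\eta>0$, a global minimizer of the truncated $L_2$ loss can be computed with high probability in expected time $O(n^{1+\eta})$ on a real RAM. This requires that $\sigma$ and the truncation threshold lie within a factor $n^c$ of 1, for a small $c>0$. The result covers translations and linear regression models. It also covers rigid motions in two and three dimensions when the threshold is $O(\sigma)$. In particular, on such data $k$-means can be solved exactly, with high probability, in expected time $O(n^{1+\eta}+\sigma^{-C})$. The constants are large and the result is theoretical.

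## 1. Introduction

Many scenes are explained by several models at once, such as planes in a range image or independently moving parts of a tissue sample. A natural estimator charges each measurement its squared residual to the best model, truncated so that outliers have bounded influence. For fixed $k$ and dimension this loss can be minimized in polynomial time, but the degree of the polynomial is discouraging. For three planar rigid motions, enumerating the possible assignments takes about $n^{10}$ operations.

Such bounds allow the measurements to be placed with unlimited precision, whereas the loss was chosen because they are noisy. This holds for the outliers too, since a false match joins two imprecisely located features. We ask what the exact optimum costs once this is taken into account.

**Related work.** Ask, Enqvist and Kahl [2] minimize the truncated $L_2$ loss of one $d$-dimensional model in time $O(n^{d+1})$; see also [8]. For $k$ models they turn to counting outliers and obtain $O(n^{kd+1})$. They name large inlier sets as the main weakness of their approach. Enumeration also solves $k$-means in time $O(n^{kd+1})$ [14], and switching regression in polynomial time for fixed parameters [15]. Worst-case bounds for exact $k$-means in low dimensions have recently been revisited [19, 20]. Maximizing the number of inliers is W[1]-hard in the dimension already for one model [6]. Branch-and-bound is a practical alternative for a single model [13].

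Faster guarantees for several models give up exactness or assume structure. Coresets give $(1+\xi)$-approximations for $k$-means [11], and instances with a stable optimum can be solved exactly in polynomial time [9]. In the smoothed model of Spielman and Teng [17], Lloyd's method runs in polynomial time [1], but it finds only a local optimum. For perturbed data beyond dimension one, we know of no exact multi-model algorithm whose exponent is independent of $k$ and $d$.

Our search is inspired by Grill, Valko and Munos [10], who locate the maximum of a Brownian motion by showing that few intervals are nearly optimal. Related ideas are the isolation of optima by noise [4] and Chatterjee's use of couplings between nearby distributions [5]. Our quadrature uses derivative bounds for semialgebraic functions in the spirit of Yomdin [18].

**Contributions.** We prove that, for fixed $k$ and dimension, the exact multi-model optimum of Gaussian-perturbed data can be found with high probability in almost linear expected time. Theorem 1 lists the model families and the admissible noise levels and thresholds. We do not assume that the data come from $k$ true models, that the models are separated, or that the expected loss has an isolated minimum.

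The proof has two main parts. First, at every scale only few cells of the parameter space are nearly optimal. Two distant near-optima must assign many measurements differently, and the noise near the assignment boundaries then tends to break the tie. Second, we can tell which cells are nearly optimal. In a cell, the loss is close to an explicit parametric integral. This integral is singular wherever the boundaries between models degenerate, but it can still be minimized quickly to high precision.

## 2. Problem Formulation

**Noise modelling.** The measurements are independent Gaussian vectors
$$z_i=(x_i,y_i)\sim N(\bar z_i,\sigma^2I_p),\qquad i=1,\dots,n,$$
where $y_i\in\mathbb R^m$. The means are unknown and arbitrary, subject to $|\bar z_i|\le1$. We write $\varphi_i$ for the density of $z_i$, set $\varrho=\frac1n\sum_i\varphi_i$, and let $\mu$ be the measure with density $\varrho$.

**Multiple models.** A model is a pair $(A,b)$, which predicts $y\approx Ax+b$. It ranges over one of the following families $\mathcal M$.

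- (a) *Translations.* There is no $x$, and $b\in\mathbb R^m$ is free.
- (b) *Linear regression.* Here $m=1$, and $A$ and $b$ are free.
- (c) *Rigid motions.* Here $m\in\{2,3\}$, $A\in SO(m)$, and $b$ is free.

For $\theta=(A_j,b_j)_{j=1}^k\in\mathcal M^k\subset\mathbb R^N$, put $g_j(x)=A_jx+b_j$ and
$$f_0=\epsilon^2,\qquad f_j(\theta,z)=|y-g_j(x)|^2,\qquad f=\min_{0\le j\le k}f_j.$$

**Problem 1.** *Find $\theta\in\mathcal M^k$ that minimizes $F(\theta)=\sum_i f(\theta,z_i)$.*

The minimum is denoted OPT. We work on a real RAM that can extract roots of polynomials of bounded degree.

**Theorem 1.** *Fix $k$, one of the families (a)–(c) with its dimensions, and $\eta>0$. In case (c), fix also a constant $\chi$. There are $c>0$ and a deterministic algorithm with the following property. Suppose that*
$$n^{-c}\le\sigma\le1,\qquad n^{-c}\le\epsilon\le n^c,$$
*and in case (c) that $\epsilon\le\chi\sigma$. Then the algorithm solves Problem 1 exactly with probability $1-O(e^{-n^c})$, in expected time $O(n^{1+\eta})$.*

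**Conventions.** Let $K=\lceil n^\beta\rceil$ for a small constant $\beta$, and let $n$ be large. We assume $1/K\le\sigma\le1$ and $1/K\le\epsilon\le K$.

We write $X\lesssim Y$ if $X\le K^{C}Y$ for a constant $C$. *Such exponents, including those in $K^{O(1)}$, never depend on $\beta$.* We may therefore choose $\beta$ last, so that every such power of $K$ is below $n^{1/10}$. Multiplicative constants may depend on $\beta$, and they are eventually smaller than $K$.

An event is *negligible* if its probability is $e^{-\Omega(K)}$. A union of polynomially many negligible events is negligible. Let $Z=[-K,K]^p$ and $Z^+=[-2K,2K]^p$. It is negligible that some $z_i$ lies outside $Z$.

A semialgebraic set or function has *bounded complexity* if it is described by $O(1)$ polynomials of degree $O(1)$. Given $s$ polynomials of degree $t$ in a fixed number of variables, one can list their realizable sign vectors, and eliminate quantifiers, in $(st)^{O(1)}$ arithmetic operations. The exponent depends only on the number of variables [3, Chapters 13–14].

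**A reformulation.** The *label* $\lambda_\theta(z)$ is the smallest $j$ with $f_j(\theta,z)=f(\theta,z)$. Freezing the labels at $\theta$ gives the least-squares cost
$$q_\theta(\theta')=\sum_i f_{\lambda_\theta(z_i)}(\theta',z_i).$$
It satisfies $q_\theta\ge F$ and $q_\theta(\theta)=F(\theta)$. Hence, as in [2], it suffices to find the labels of an optimal solution and then minimize $q_\theta$, which takes $O(n)$ time.

**Definition 1.** *The* switching gain *is*
$$\Gamma(\theta,\theta',z)=f_{\lambda_\theta(z)}(\theta',z)-f(\theta',z)\ \ge 0$$
*for $z\in Z$, and zero otherwise. The* tie set *$T(\theta,t)$ consists of the $z\in Z^+$ with $|f_j(\theta,z)-f_l(\theta,z)|\le t$ for some $j\ne l$.*

When all measurements lie in $Z$,
$$F(\theta')=q_\theta(\theta')-\sum_i\Gamma(\theta,\theta',z_i).\tag{1}$$

Sections 3 and 4 rely on three conditions. They refer to a compact set $\Theta\subset\mathcal M^k$ of bounded complexity and a number $\Lambda=K^{O(1)}$. We verify them in Section 5. They remain true when $\Lambda$ is increased, so we assume $\Lambda\ge K^{2p+2}$.

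**Condition 1.** *The set $\Theta$ lies in the ball of radius $\Lambda$. The first and second derivatives of each $f_j$ have norm at most $\Lambda$ on $\operatorname{conv}(\Theta)\times Z^+$. Also $|\nabla\log\varphi_i|\le\Lambda$ on $Z^+$.*

**Condition 2.** *Let $\theta,\theta'\in\Theta$ and $\Delta=|\theta-\theta'|$.*

*(i) For $t\ge1/n$, the volume and the $\mu$-measure of $T(\theta,t)$ are at most $\Lambda t$.*

*(ii) Let $1/n\le\Delta\le\gamma$. Write $j=\lambda_\theta(z)$ and $l=\lambda_{\theta'}(z)$. The $\mu$-integral of $\Gamma(\theta,\theta',z)$ over the points where $|\nabla_z(f_j-f_l)(\theta,z)|\le\gamma$ is at most $\Lambda\gamma\Delta^2$.*

**Condition 3.** *Outside a negligible event, every $\theta\in\mathcal M^k$ with $F(\theta)\le\mathrm{OPT}+n/\Lambda$ lies in $\Theta$, and $q_\theta$ has a minimizer $\theta^\circ\in\mathcal M^k$ such that*
$$q_\theta(\theta')-q_\theta(\theta^\circ)\ge\frac n\Lambda|\theta'-\theta^\circ|^2\qquad\text{for all }\theta'\in\mathcal M^k.$$

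By Conditions 1 and 2, if $\Delta\ge\max(|\theta-\theta'|,1/n)$, then
$$\Gamma(\theta,\theta',\cdot)\le2\Lambda\Delta,\quad\text{with support of volume and $\mu$-measure at most }2\Lambda^2\Delta.\tag{2}$$
Indeed, the support lies in $T(\theta,2\Lambda\Delta)$.

## 3. Counting the Nearly Optimal Cells

Tile $\mathbb R^N$ by cubes of diameter $h=\Lambda^{-8}$ and subdivide them dyadically. A *cell of size $\delta$* is a non-empty intersection of $\Theta$ with a cube of diameter $\delta$. Cells of size $h$ are called *bins*. There are $\Lambda^{O(1)}$ bins.

In each cell $C$, fix a reference point $\theta_C$ independently of the data. Let $G$ be the set of reference points of all cells, down to the first size below $n^{-3}$. Then $|G|=n^{O(1)}$.

**Lemma 1.** *Outside a negligible event, for all $\theta\in G$, $\theta'\in\Theta$ and $\Delta\ge\max(|\theta-\theta'|,1/n)$,*
$$\Big|\sum_i\Gamma(\theta,\theta',z_i)-n\int\Gamma(\theta,\theta',z)\,d\mu\Big|\le\Lambda^4\Delta\sqrt{n\Delta}.$$

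*Proof.* We may take $\Delta=\max(|\theta-\theta'|,1/n)$. Suppose first that $\theta'\in G$. By (2), the terms are at most $2\Lambda\Delta$ and their variances sum to at most $8\Lambda^4n\Delta^3$. By Bernstein's inequality, a deviation above $\Lambda^3\Delta\sqrt{n\Delta}$ is negligible. Take a union bound over $G^2$. Any other $\theta'$ is within $n^{-3}$ of $G$, and $\Gamma$ is $2\Lambda$-Lipschitz in $\theta'$. □

Call the sample *regular* if it lies in $Z$ and the conclusions of Condition 3 and Lemma 1 hold. Put
$$F^*=\min_\Theta F,\qquad E_\delta=\Lambda^5\delta\sqrt{n\delta}.$$
For a regular sample, $F^*=\mathrm{OPT}$.

**Theorem 2.** *Assume Conditions 1–3, and let $1/n\le\delta\le h$. The expected number of cells $C$ of size $\delta$ with $\min_CF\le F^*+4E_\delta$ is $\Lambda^{O(1)}$.*

We will show that a barely detectable change of the data turns a nearly optimal cell into a winner, and that there can be only few winners. Set $w=\Lambda^{110}\delta$. If $w>\Lambda^{-26}$, there are only $\Lambda^{O(1)}$ cells in total. So assume $w\le\Lambda^{-26}$.

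**Signatures.** For a coordinate direction $e$ of $\mathbb R^p$, write
$$D_eu(z)=u(z+we)-u(z),\qquad D_e^2u(z)=u(z+we)+u(z-we)-2u(z).$$
The *signature* of $\theta$ records where $f(\theta,\cdot)$ has kinks:
$$S_\theta(z,e)=\max\{0,\,-D_e^2f(\theta,z)/w-\Lambda w\}\quad\text{for }z\in Z,$$
and $S_\theta=0$ elsewhere. Inner products and norms of signatures are taken with respect to $\mu$, averaged over $e$.

Since $f$ is a minimum of the $f_j$, we have $D_e^2f\le\Lambda w^2$. Outside $T(\theta,2\Lambda w)$, the label is constant between $z-we$ and $z+we$, so $|D_e^2f|\le\Lambda w^2$ there. Thus $0\le S_\theta\le2\Lambda$, and $S_\theta$ vanishes outside $T(\theta,2\Lambda w)$. It follows that
$$\|S_\theta\|_1\le4\Lambda^3w,\qquad\|S_\theta\|^2\le8\Lambda^4w,\qquad|S_\theta-S_{\theta'}|\le4\Lambda|\theta-\theta'|/w,\tag{3}$$
$$D_e^2f(\theta,z)=-wS_\theta(z,e)+O(\Lambda w^2)\quad\text{on }Z.\tag{4}$$

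**Lemma 2.** *Let $\theta,\theta'\in\Theta$ be at distance $\Delta\in[\Lambda^5w,h]$. If $\int\Gamma(\theta,\theta',z)\,d\mu\ge\Delta^2/(10\Lambda)$, then $\|S_\theta-S_{\theta'}\|^2\ge w\Lambda^{-19}$.*

*Proof.* Apply Condition 2(ii) with $\gamma=1/(20\Lambda^2)$, and use $\Gamma\le2\Lambda\Delta$. This gives a subset of $Z$, of $\mu$-measure at least $\Delta/(40\Lambda^2)$, on which the labels $j=\lambda_\theta(z)$ and $l=\lambda_{\theta'}(z)$ satisfy $|\nabla_z(f_j-f_l)(\theta,z)|>\gamma$.

Remove $T(\theta,2\Lambda w)$, $T(\theta',2\Lambda w)$ and the points within distance 1 of the boundary of $Z$. This costs $O(\Delta\Lambda^{-3})$ in measure. For some direction $e$, there remains a set $Y$ with $\mu(Y)=\Omega(\Delta\Lambda^{-2})$ on which $|\partial_e(f_j-f_l)(\theta,z)|\ge\gamma/\sqrt p$.

Let $u=f(\theta,\cdot)-f(\theta',\cdot)$ and $z\in Y$. Between $z$ and $z+we$ we have $u=f_j(\theta,\cdot)-f_l(\theta',\cdot)$. By Condition 1,
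$$|D_eu(z)|\ge w\big(\gamma/\sqrt p-O(\Lambda\Delta)\big)=\Omega(w\Lambda^{-2}).$$

Put $J=\lceil\Lambda^4\Delta/w\rceil$ and $z^t=z+twe$. Since $Jw\le2\Lambda^{-4}$, the points $z^0,\dots,z^J$ lie in $Z$, and $\varrho$ varies by at most a factor 2 among them. We have $|u|\le\Lambda\Delta$. Hence the average of $D_eu(z^t)$ over $0\le t<J$ has absolute value at most $2\Lambda\Delta/J\le2w\Lambda^{-3}$. This is much smaller than the first term of the average, so
$$\sum_{0<t<J}|D_e^2u(z^t)|=\Omega(w\Lambda^{-2}).$$
The errors in (4) add up to $O(J\Lambda w^2)=O(w\Lambda^{-3})$. Therefore
$$\sum_{0<t<J}|S_\theta-S_{\theta'}|(z^t,e)=\Omega(\Lambda^{-2}).$$
Integrating over $Y$ gives
$$\|S_\theta-S_{\theta'}\|_1=\Omega(\Delta\Lambda^{-4}/J)=\Omega(w\Lambda^{-8}).$$
The difference is supported on a set of measure at most $4\Lambda^2w$. By Cauchy–Schwarz, $\|S_\theta-S_{\theta'}\|^2=\Omega(w\Lambda^{-18})$. □

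**Moving the data.** Fix $\theta_0\in\Theta$ and let $\tau=\Lambda^{-3}(nw)^{-1/2}$. Independently for each $i$, choose a direction $e$ uniformly. With probability $\tau S_{\theta_0}(z_i,e)$, move $z_i$ to $z_i\pm we$ with a random sign. Call the resulting sample $\mathbf z'$ and the original sample $\mathbf z$.

**Lemma 3.** *For every set $\mathcal B$ of samples, $\Pr(\mathbf z'\in\mathcal B)=O(\Pr(\mathbf z\in\mathcal B)+e^{-\Lambda})$.*

*Proof.* The $z_i'$ are independent. Write their densities as $\varphi_i(1+\psi_i)$, so that $\mathbb E\psi_i(z_i)=0$. A shift by $w$ changes $\varphi_i$ by at most a factor 2 on $Z^+$. Hence $|\psi_i|\le4\Lambda\tau$. Moreover, $\psi_i$ vanishes outside $T(\theta_0,4\Lambda w)$, so
$$\sum_i\mathbb E\psi_i^2\le64\Lambda^4\tau^2nw=64\Lambda^{-2}.$$
Since $\Lambda|\psi_i|\le1$, we have $(1+\psi_i)^\Lambda\le1+\Lambda\psi_i+\Lambda^2\psi_i^2$. The $\Lambda$th moment of the likelihood ratio is therefore at most $e^{64}$. Hölder's inequality gives $\Pr(\mathbf z'\in\mathcal B)=O(P^{1-1/\Lambda})$, where $P=\Pr(\mathbf z\in\mathcal B)$. Finally, $P^{1-1/\Lambda}\le e(P+e^{-\Lambda})$. □

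*Proof (Theorem 2).* Divide $G$ into *classes*. Points of one class lie in one bin and have the same value of $\lfloor\|S_\theta\|^2\Lambda^{20}/w\rfloor$. The classes do not depend on the sample, and by (3) there are $\Lambda^{O(1)}$ of them. For a class $\mathcal K$ and a given sample, let $\hat\theta$ be the first minimizer of the loss over $\mathcal K$. Put
$$s=n\tau w=\Lambda^{52}\sqrt{n\delta},\qquad E'=\Lambda^6sw=\Lambda^3w\sqrt{nw}.$$

For a cell $C$ of size $\delta$ that meets $\mathcal K$, define two events.

- $\mathcal A$: some $\theta_1\in C\cap\mathcal K$ has $F(\theta_1)\le F^*+5E_\delta$.
- $\mathcal B$: some $\theta_1\in C\cap\mathcal K$ has $F(\theta_1)\le F^*+E'$ and $\|S_{\theta_1}-S_{\hat\theta}\|^2<w\Lambda^{-19}$.

When the sample lies in $Z$, every cell counted in the theorem satisfies $\mathcal A$ for some class, since $G$ has mesh $n^{-3}$. It therefore suffices to bound $\sum_{C,\mathcal K}\Pr(\mathcal A)$.

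*Step 1: moving the data turns $\mathcal A$ into $\mathcal B$.* Fix $\theta_0\in C\cap\mathcal K$, move the data as above, and let $F'$ be the new loss. By (3) and (4),
$$\mathbb E[F'(\theta)-F(\theta)]=\frac{n\tau}2\langle S_{\theta_0},D^2f(\theta,\cdot)\rangle=-\frac s2\langle S_{\theta_0},S_\theta\rangle+O(s\Lambda^4w^2).$$
The expected number of moved points is at most $4\Lambda^3s$, and each changes the loss by at most $\Lambda w$. Bernstein's inequality bounds the probability of a deviation $sw\Lambda^{-21}$ by $2\exp(-\Omega(s\Lambda^{-47}))$. So, outside a negligible event,
$$F'(\theta)-F(\theta)=-\frac s2\langle S_{\theta_0},S_\theta\rangle+O(sw\Lambda^{-21})\qquad\text{for all }\theta\in G.\tag{5}$$
Likewise at most $\Lambda^4s$ points move, so $|F'-F|\le\Lambda^5sw$ on $\Theta$.

Suppose that $\theta_1$ witnesses $\mathcal A$. The last bound gives $F'(\theta_1)\le\min_\Theta F'+E'$. Now let $\theta\in\mathcal K$ satisfy $\|S_\theta-S_{\theta_1}\|^2\ge w\Lambda^{-19}$. By (3) and the definition of a class,
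$$\begin{aligned}\langle S_{\theta_0},S_{\theta_1}-S_\theta\rangle&=\tfrac12\big(\|S_{\theta_1}-S_\theta\|^2+\|S_{\theta_1}\|^2-\|S_\theta\|^2\big)+O(\Lambda^4\delta)\\&\ge w\Lambda^{-19}/3.\end{aligned}$$
Since $F(\theta)\ge F^*$, equation (5) yields
$$F'(\theta)-F'(\theta_1)\ge-5E_\delta+sw\Lambda^{-19}/6-O(sw\Lambda^{-21})>0.$$
Here we used $sw\Lambda^{-19}=\Lambda^{138}E_\delta$. Thus no such $\theta$ minimizes $F'$ over $\mathcal K$, and $\mathbf z'\in\mathcal B$. By Lemma 3, $\Pr(\mathcal A)=O(\Pr(\mathcal B))$ up to a negligible term.

*Step 2: $\mathcal B$ holds for few cells.* Take a regular sample and a witness $\theta_1$ of $\mathcal B$. Both $\theta_1$ and $\hat\theta$ have loss at most $\mathrm{OPT}+E'$. Note that $E'\le n/\Lambda$ and $E'\le\Lambda^3nw^2$.

Suppose that $\Delta=|\theta_1-\hat\theta|\ge\Lambda^{10}w$. Apply Condition 3 to $q=q_{\theta_1}$. As $q(\theta^\circ)\ge\mathrm{OPT}$, we get $|\theta_1-\theta^\circ|^2\le\Lambda E'/n\le\Delta^2/4$. Hence $|\hat\theta-\theta^\circ|\ge\Delta/2$ and $q(\hat\theta)\ge\mathrm{OPT}+n\Delta^2/(4\Lambda)$. By (1),
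$$\sum_i\Gamma(\theta_1,\hat\theta,z_i)\ge\frac{n\Delta^2}{4\Lambda}-E'\ge\frac{n\Delta^2}{5\Lambda}.$$
Since $n\Delta\ge\Lambda^{120}$, Lemma 1 gives $\int\Gamma(\theta_1,\hat\theta,z)\,d\mu\ge\Delta^2/(10\Lambda)$. Lemma 2 now contradicts the definition of $\mathcal B$.

So $C$ lies within distance $\Lambda^{120}\delta$ of $\hat\theta$. For each class, this leaves $\Lambda^{O(1)}$ cells. Irregular samples are negligible, and there are polynomially many pairs $(C,\mathcal K)$. Hence $\sum\Pr(\mathcal B)=\Lambda^{O(1)}$, and Step 1 completes the proof. □

## 4. Finding the Optimum

To use Theorem 2 we must estimate $\min_CF$ to within $E_\delta$. By (1) and Lemma 1, it would be enough to know $\varrho$. We estimate it from the data.

**Density estimation.** Put $r=p+\lceil7/\beta\rceil$ and divide $Z$ into cubes of side $K^{-2}$. On each cube, let $\hat\varrho$ be the orthogonal projection of the empirical distribution onto the polynomials of degree below $r$.

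The derivatives of order $r$ of $\varrho$ are $O(K^{p+r})$. By Taylor's theorem the bias is $O(K^{p-r})\le1/n$. The projection kernel is $O(K^{2p})$. Hoeffding's inequality, applied to each polynomial coefficient, shows that outside a negligible event
$$|\hat\varrho-\varrho|\le K^{2p+2}/\sqrt n\le\Lambda/\sqrt n\quad\text{on }Z.\tag{6}$$

For a cell $C$ of size $\delta$, define the *surrogate*
$$F_C(\theta)=q_{\theta_C}(\theta)-n\int_Z\Gamma(\theta_C,\theta,z)\hat\varrho(z)\,dz.$$
For a regular sample satisfying (6), Lemma 1 and (2) give
$$|F_C-F|\le\Lambda^4\delta\sqrt{n\delta}+4\Lambda^4\delta^2\sqrt n\le E_\delta/2\quad\text{on }C.\tag{7}$$

**Proposition 1.** *If the sample lies in $Z$, then a number $v(C)$ within $1/n$ of $\min_CF_C$ can be computed in time $O(n)+\Lambda^{O(1)}$.*

The proof is given in Section 6.

---

**Algorithm 1** Multi-Model Fitting

> If some $z_i\notin Z$, stop. Otherwise compute $\hat\varrho$ and list all bins.
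>
> For $\delta=h,h/2,\dots$, ending with the first $\delta<2/n$:
> - Compute $v(C)$ for every listed cell.
> - Delete the cells with $v(C)>\min v+2E_\delta$.
> - Unless this is the last round, replace each remaining cell by its subcells.
>
> For each remaining cell $C$:
> - Enumerate the labellings of the sample induced by $\theta\in C$.
> - For each labelling, compute the least-squares models and their loss $F$.
>
> Return the best models found.

---

**Theorem 3.** *Under Conditions 1–3, Algorithm 1 solves Problem 1 outside a negligible event. Its expected running time is $n\Lambda^{O(1)}$.*

*Proof.* Consider a regular sample satisfying (6). By (7), $|v(C)-\min_CF|\le E_\delta$. A cell containing an optimal solution has
$$v(C)\le\mathrm{OPT}+E_\delta\le\min v+2E_\delta,$$
so it is never deleted. Its labelling is therefore examined at the end, and an optimal solution is returned.

Every surviving cell has $\min_CF\le\mathrm{OPT}+4E_\delta$. By Theorem 2, the $O(\log n)$ rounds process $\Lambda^{O(1)}$ cells in expectation.

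In a cell of the last round, only measurements in $T(\theta_C,2\Lambda\delta)$ can change label. Their expected number is at most $4\Lambda^2$. Outside a negligible event, it is at most $\Lambda^3$ for every such cell. The labellings are then obtained from $\Lambda^{O(1)}$ sign vectors of the polynomials $f_j(\cdot,z_i)-f_l(\cdot,z_i)$. Each costs $O(n)$ time to evaluate.

On every input the running time is polynomial in $n$. Negligible events therefore add $o(1)$ to its expectation. □

## 5. Applications

We now verify Conditions 1–3 for the three families, using three elementary estimates.

First, outside a negligible event, all semialgebraic sets $Y$ of a given bounded complexity satisfy
$$\big|\#\{i:z_i\in Y\}-n\mu(Y)\big|\le K\sqrt n.\tag{8}$$
This is the Vapnik–Chervonenkis inequality [7]. Its proof by symmetrization and bounded differences needs only independence.

Second, projecting on a top singular direction of $A$ shows that, for any model,
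$$\mu\{|y-Ax-b|\le t\}\le\frac{t}{\sigma\sqrt{1+\|A\|^2}}.\tag{9}$$

Third, let $U(x)=Ax+b$ with $|(A,b)|\gtrsim1$, and let $x$ range over $[-2K,2K]^{p-m}$. Either $|U|\gtrsim1$ throughout this box, or $\|A\|\gtrsim1$. A difference of two rotations in dimension 2 or 3 has two equal largest singular values. Hence
$$\operatorname{vol}\{|U|\le t\}\lesssim\begin{cases}t&\text{always},\\t^2&\text{if $A$ is zero or a difference of two rotations}.\end{cases}\tag{10}$$
In case (a), the $x$-space is a single point of measure one. Since $\varrho\le K^p$, volume bounds also apply to $\mu$.

### 5.1. Properties Common to All Families

Assume that the sample lies in $Z$ and satisfies (8).

**Every model is needed.** Take any $k-1$ models. By (8) and (9), at least $n/2$ measurements have loss at least $K^{-4}$. Let $A_0=I$ in case (c) and $A_0=0$ otherwise. By the pigeonhole principle, $\gtrsim n$ of these measurements have $y_i-A_0x_i$ within $K^{-2}/2$ of a common point $b$. Adding the model $(A_0,b)$ lowers the loss by $\gtrsim n$.

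Thus there is a constant $c_1$ such that $k-1$ models always have loss at least $\mathrm{OPT}+2nK^{-c_1}$. Call $\theta$ *good* if $F(\theta)\le\mathrm{OPT}+nK^{-c_1}$. Deleting any model from a good $\theta$ raises the loss by at least $nK^{-c_1}$. This has three consequences.

- Each cluster $I_j=\{i:\lambda_\theta(z_i)=j\}$ with $j\ge1$ has $\gtrsim n$ elements, because the loss of a measurement is at most $K^2$.
- By (8) and (9), $\|A_j\|\lesssim1$. As $I_j$ is non-empty, also $|b_j|\lesssim1$.
- Any two models are at distance $\gtrsim1$. Otherwise deleting one of them would change the loss too little.

So for a suitable $\kappa=K^{O(1)}$, all good $\theta$ lie in
$$\Theta=\{\theta\in\mathcal M^k:\ |\theta|\le\kappa,\ \ |(A_j,b_j)-(A_l,b_l)|\ge1/\kappa\text{ for }j\ne l\}.$$
With this choice, Condition 1 holds for a sufficiently large power $\Lambda$ of $K$.

**Condition 2(i).** For fixed $x$, the inequality $|f_j-\epsilon^2|\le t$ confines $y$ to a set of volume $\lesssim t$, since $\epsilon\ge1/K$. For two models,
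$$f_j-f_l=U\cdot V,\qquad U=g_l-g_j,\qquad V=2y-g_j-g_l.$$
For fixed $x$ this is affine in $y$, with gradient $2U(x)$. Thus $|f_j-f_l|\le t$ confines $y$ to volume $\lesssim\min(1,t/|U(x)|)$. Sum over dyadic ranges of $|U|$ using (10). The total volume is $\lesssim t\log n\lesssim t$.

**Condition 2(ii).** Where $\Gamma>0$ we have $|f_j-f_l|\lesssim\Delta$ and $\Gamma\lesssim\Delta$. So $\int\Gamma\,d\mu\lesssim\Delta^2$ by part (i). We may therefore assume that $\gamma$ is below any fixed power of $1/K$.

If one of the two labels is 0, the other model has squared residual at least $\epsilon^2/2$. The gradient then exceeds $\gamma$, so such points do not contribute. For two models, a gradient of norm at most $\gamma$ forces $|U|\le\gamma$.

In cases (a) and (c), the second bound in (10) shows that the contributing points have volume
$$\lesssim\Delta\int_{|U|\le\gamma}\frac{dx}{|U|}\lesssim\Delta\gamma.$$
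Their contribution is $\lesssim\gamma\Delta^2$.

In case (b), $|U(x)|\le\gamma$ and the separation of the models imply $|\nabla U|\gtrsim1$. From $\nabla_x(UV)=V\nabla U+U\nabla_xV$ we get $|V|\lesssim\gamma$. Both residuals $(V\pm U)/2$ are then $\lesssim\gamma$. Passing from $\theta$ to $\theta'$ changes their squares by $\lesssim\gamma\Delta$. Thus $\Gamma\lesssim\gamma\Delta$ on a set of measure $\lesssim\Delta$, as required.

It remains to prove the growth inequality in Condition 3. The function $q_\theta$ is a constant plus the sum of the cluster costs
$$q_j(A,b)=\sum_{i\in I_j}|y_i-Ax_i-b|^2,$$
so each cluster can be treated separately.

### 5.2. Translations and Linear Regression

In cases (a) and (b), moving a minimizer of $q_j$ by $(A,b)$ raises $q_j$ by $\sum_{i\in I_j}|Ax_i+b|^2$. Let $|(A,b)|=1$. By (8) and (10), there is $t\gtrsim1$ such that at most $|I_j|/2$ measurements have $|Ax_i+b|\le t$. The increase is therefore $\gtrsim n$. Condition 3 follows by homogeneity.

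### 5.3. Rigid Registration

Here we use $\epsilon\le\chi\sigma$. Let $F(\theta)\le\mathrm{OPT}+n/\Lambda$ with $\Lambda\ge K^{c_1}$, so that $\theta$ is good. The exponents hidden in this subsection do not depend on $\Lambda$.

**Lemma 4.** *For every affine subspace $H\subset\mathbb R^m$ of codimension two, $\gtrsim n$ measurements in $I_j$ have $\operatorname{dist}(x_i,H)\ge2\epsilon$.*

*Proof.* By (8), the part of $Z$ with label $j$ has measure $\gtrsim1$. It therefore contains a point $z_0=(x_0,y_0)$ with $\varrho(z_0)\gtrsim1$. The Gaussian formula gives
$$\varphi_i(z)\ge(2\pi\sigma^2)^{p/2}e^{-|z-z_0|^2/\sigma^2}\varphi_i(z_0)^2.$$
Averaging over $i$ shows that $\varrho\gtrsim1$ within distance $O(\epsilon)$ of $z_0$.

Choose a ball of radius $\epsilon$ that is within $4\epsilon$ of $x_0$ and at distance at least $2\epsilon$ from $H$. By (10), there is $t\gtrsim1$ with $t\le\epsilon$ such that $|g_j-g_l|\ge2t$ for all $l\ne j$ on at least half of this ball. For such $x$, every $y$ with $|y-g_j(x)|<t$ gives a point with label $j$, within $O(\epsilon)$ of $z_0$. These points form a set of volume $\gtrsim1$, and hence of measure $\gtrsim1$. Now apply (8). □

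Represent a rotation $A$ by a unit vector $\omega$. This is its quaternion if $m=3$, and the cosine and sine of half its angle if $m=2$. Let $b(A)$ be the mean of $y_i-Ax_i$ over $I_j$. As in [12],
$$q_j(A,b)=\Psi(\omega)+|I_j|\,|b-b(A)|^2$$
for a quadratic form $\Psi$. Let $\nu_1\le\nu_2$ be its two smallest eigenvalues.

The span of the two corresponding eigenvectors contains a unit vector orthogonal to the vector representing $A_j$. Its rotation $A'$ differs from $A_j$ by a half-turn, and $q_j(A',b(A'))\le\nu_2$. The prediction of the model $(A',b(A'))$ differs from $g_j(x)$ by at least $2\operatorname{dist}(x,H)$, for some $H$ of codimension two.

Replace model $j$ by this model. The measurements in Lemma 4 now have residual at least $3\epsilon$. Relabelling each of them as an outlier saves at least $8\epsilon^2$. Since $q_j(A_j,b_j)\ge\nu_1$, we obtain
$$\mathrm{OPT}\le F(\theta)+(\nu_2-\nu_1)-X\qquad\text{for some }X\gtrsim n.$$
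For $\Lambda$ large enough, this gives $\nu_2-\nu_1\gtrsim n$.

Let $A^\circ$ be the rotation that minimizes $\Psi$. Then $\Psi(\omega)-\nu_1\ge(\nu_2-\nu_1)\|A-A^\circ\|_F^2/8$. Also $|I_j|\gtrsim n$ and $|b(A)-b(A^\circ)|\lesssim\|A-A^\circ\|$. Together these prove Condition 3.

*Proof (Theorem 1).* Conditions 1–3 hold with $\Lambda=K^{O(1)}$, where the exponent is independent of $\beta$. Apply Theorem 3. Choose $\beta$ so small that the factor $\Lambda^{O(1)}$ is at most $n^\eta$, and take $c=\beta/2$. □

### 5.4. Clustering Without Truncation

For $\epsilon=\infty$, case (a) is $k$-means and case (b) is least-squares mixed linear regression.

**Corollary 1.** *Fix $k$, the dimension and $\eta>0$. There is a constant $C$ such that, given $\sigma\in(0,1]$, both problems can be solved exactly with probability $1-O(e^{-n^{1/C}})$ in expected time $O(n^{1+\eta}+\sigma^{-C})$.*

*Proof.* Take $c$ from Theorem 1 and put $L=n^{c/5}$. If $\sigma<1/L$, enumerate all labellings in time $n^{O(1)}\le\sigma^{-C}$. Otherwise apply Theorem 1 with $\epsilon=L^5$.

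Except with probability $e^{-\Omega(L^2)}$, all $|z_i|$ are $O(L)$. Comparison with $\theta=0$ then gives $\mathrm{OPT}=O(nL^2)$. So in an optimal solution, some model has at least $n/(2k)$ residuals of size $O(L)$. By (8) and (9), this model has $\|A\|=O(L^2)$ and $|b|=O(L^3)$. All its residuals are below $\epsilon$, so no measurement is truncated. The solution is therefore optimal for the untruncated loss as well. □

## 6. Fast Minimization of the Surrogate

It remains to prove Proposition 1. A grid search would be too slow for accuracy $1/n$, and the surrogate need not be analytic. We first replace the integral by a short sum of semialgebraic functions, and then replace each of these by rational functions.

**Lemma 5.** *Let $g(u,t)$ be semialgebraic of bounded complexity, with $|g|\le1$ for $t\in[0,1]$. One can construct $O(K\log K)$ semialgebraic functions $g_a(u)$ of bounded complexity with $|g_a|\le1$, and weights with $\sum|\omega_a|=O(1)$, such that for all $u$*
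$$\int_0^1g(u,t)\,dt=\sum_a\omega_ag_a(u)+O(K^{-r}).$$

*Proof.* Quantifier elimination gives $O(1)$ breakpoints in $[0,1]$, semialgebraic in $u$, between which $g(u,\cdot)$ is $C^{r+1}$ and $\partial_t^rg$ is monotone and of constant sign. Rescale one of these intervals to $[0,1]$.

Let $t$ be at distance $\rho$ from the nearer endpoint. On one side of $t$, the quantity $|\partial_t^rg|$ stays at least as large over a length $\rho$. An $r$th finite difference of $g$ is at most $2^r$. Hence $|\partial_t^rg(u,t)|=O(\rho^{-r})$.

Discard the points within $K^{-r}$ of the endpoints. Divide the rest into $O(K\log K)$ pieces, each of length at most $1/K$ times its distance from the endpoints. On each piece use a fixed quadrature rule that is exact for degrees below $r$. The error is $O(K^{-r})$ times the length of the piece. The functions $g_a$ are the values of $g$ at the nodes, multiplied by the length of the original interval. □

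**Lemma 6.** *Fix a degree $\nu$ and a radius $R$, and let $0<\xi<1/2$. One can construct a list of $(\log1/\xi)^{O(1)}$ complex rational functions of the coefficients of a polynomial, of degree $(\log1/\xi)^{O(1)}$, with the following property. For every polynomial $P$ of degree $\nu$ and every root $y_0$ with $|y_0|\le R$, some function in the list is defined at $P$ and is within $\xi$ of $y_0$. The exponents may depend on $\nu$.*

*Proof.* We use induction on $\nu$. The case $\nu=1$ is trivial. Let $\rho$ be the smaller of 1 and the distance from $y_0$ to the nearest other root, with $\rho=0$ for a multiple root.

If $\rho<1$, then $P'$ has a root within $\nu\rho$ of $y_0$. This follows from the Grace–Heawood theorem [16]: if $P(a)=P(b)$ with $a\neq b$, then $P'$ has a root within $\frac12|a-b|\cot(\pi/\nu)$ of $(a+b)/2$. The induction hypothesis for $P'$ supplies a value $y_1$ within $\xi/2$ of that root. If $\rho=1$, take $y_1=0$. In both cases $|y_1-y_0|\le B\rho+\xi/2$ for a constant $B$.

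If $B\rho\le\xi/2$, then $y_1$ will do. Otherwise $|y_1-y_0|\le2B\rho$. One of the points $y_1+2^{-a}\zeta$ is then within $\rho/(8\nu)$ of $y_0$, where $a$ takes $O(\log1/\xi)$ integer values and $\zeta$ ranges over a fixed finite grid.

Run Newton's method from each of these points. At a point $y$ with $|y-y_0|\le\rho/(8\nu)$, one step multiplies the error by $s/(1+s)$, where
$$s=(y-y_0)\sum_{\text{other roots }y'}\frac1{y-y'},\qquad|s|\le\frac{2\nu|y-y_0|}\rho\le\frac14.$$
The quantity $4\nu|y-y_0|/\rho$ starts at no more than $1/2$, and after each step it is at most the square of its previous value. So $O(1+\log\log(1/\xi))$ steps suffice. Each step multiplies the degree by $O(\nu)$. The list consists of all candidates $y_1$ and all final iterates. □

*Proof (Proposition 1).* The quadratic $q_{\theta_C}$ is computed in $O(n)$ time. On each of the $K^{O(1)}$ cubes used for $\hat\varrho$, the integrand of $F_C$ is semialgebraic of bounded complexity and of size $\lesssim1$.

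Apply Lemma 5 to one coordinate of $z$, then separately to each resulting term for the next coordinate, and so on. After $p$ steps,
$$F_C(\theta)=q_{\theta_C}(\theta)+\sum_a\omega_ag_a(\theta)+O(n^{-2})\qquad\text{on }C.$$
There are $K^{O(1)}$ terms, each of bounded complexity, with $|g_a|\le1$ and $\sum|\omega_a|\le n^2$.

At every $\theta$, the value $g_a(\theta)$ is a root of one of the polynomials describing the graph of $g_a$ that does not vanish identically in the last variable. Apply Lemma 6 with $\xi=n^{-4}$ to each of these polynomials and to each degree it may have, and take real parts. For each $a$, this gives a list of rational functions of $\theta$, one of which is within $\xi$ of $g_a(\theta)$. The lengths and degrees of the lists are polylogarithmic in $n$, and hence below $K$.

Replace $g_a(\theta)$ by the first member of its list that is defined and within $\xi$ of it. This changes the sum by at most $n^{-2}$. All these choices are determined by the signs of $K^{O(1)}$ polynomials of degree $K^{O(1)}$ in $N$ variables.

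Enumerate their sign vectors on $C$. For each sign vector, the approximation of $F_C$ is a single rational function of degree $K^{O(1)}$. Whether it falls below a given value on the corresponding set can be decided in time $K^{O(1)}$. Since $|F_C|\le n^2$ on $C$, bisection finds the minimum to within $1/n$ in $O(\log n)$ steps. The number of variables is $N$ throughout, so the exponent of $K$ does not depend on $\beta$. □

## 7. Conclusions

For a fixed number of models of fixed dimension, Gaussian measurement noise reduces the cost of exact truncated $L_2$ fitting to almost linear, for the families and parameter ranges of Theorem 1. The same holds for $k$-means and mixed linear regression. Each further model affects the constants and the tolerated noise level, but no longer the exponent of $n$.

The result has clear limits. The guarantee holds with high probability over the noise, and the algorithm does not certify optimality on a given input. The powers of $\Lambda$ are far too large for practical use, and we report no experiments. For rigid motions we need $\epsilon=O(\sigma)$.

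The multi-model $0$–$1$ loss of [2] is not covered. Our proof uses the quadratic growth of least squares to show that distant near-optima have different assignments, and inlier counting has no such growth. Whether it admits a similar bound remains open.

## References

[1] D. Arthur, B. Manthey, and H. Röglin. Smoothed analysis of the k-means method. *Journal of the ACM*, 2011.

[2] E. Ask, O. Enqvist, and F. Kahl. Optimal geometric fitting under the truncated $L_2$-norm. In *Conf. Computer Vision and Pattern Recognition*, 2013.

[3] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2nd edition, 2006.

[4] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 2006.

[5] S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Annals of Probability*, 2019.

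[6] T.-J. Chin, Z. Cai, and F. Neumann. Robust fitting in computer vision: easy or hard? In *European Conf. on Computer Vision*, 2018.

[7] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[8] O. Enqvist, E. Ask, F. Kahl, and K. Åström. Tractable algorithms for robust model estimation. *Int. Journal of Computer Vision*, 2015.

[9] Z. Friggstad, K. Khodamoradi, and M. R. Salavatipour. Exact algorithms and lower bounds for stable instances of Euclidean k-means. In *Symp. Discrete Algorithms*, 2019.

[10] J.-B. Grill, M. Valko, and R. Munos. Optimistic optimization of a Brownian. In *Neural Information Processing Systems*, 2018.

[11] S. Har-Peled and S. Mazumdar. On coresets for k-means and k-median clustering. In *Symp. Theory of Computing*, 2004.

[12] B. K. P. Horn. Closed-form solution of absolute orientation using unit quaternions. *Journal of the Optical Society of America A*, 1987.

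[13] T. Huang, L. Peng, X. Z
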